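# Federated Learning over Noisy Channels: Optimal Diversity Order and Combiner Design

Claude

*Autonomous unpublished manuscript*

**Abstract.** A federated learning (FL) client receives $Q$ noisy copies of the global model. Should it average them? How much can $Q$ copies do for learning? We answer both questions in the noise model of Wei and Shen, where the noise has zero mean, bounded variance and an otherwise unknown law. For strongly convex losses whose gradients have $s$ bounded derivatives, the smallest error floor over all time-invariant client rules is of order
$$(Q^2\,\mathsf{SNR})^{-\min\{s,\;2\lceil Q/2\rceil\}}.$$
A rule that averages first cannot go below order $(Q\,\mathsf{SNR})^{-2}$. The optimal order is attained by interpolating the gradient at half of the copies and evaluating the interpolant with the other half. For odd $Q$ and $s=Q+1$, this combiner also has the best constant among rules that do not know the signal-to-noise ratio (SNR), in the limit of many clients. For analytic losses it preserves the $\mathcal O(1/T)$ rate at constant SNR with $\mathcal O(\log T)$ copies, and we give a matching lower bound for gradient estimators.

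## I. Introduction

In wireless FL, both the model sent to the clients and the updates they return are corrupted by noise. Wei and Shen [1] showed that FedAvg [2] keeps its $\mathcal O(1/T)$ rate if the downlink SNR grows as $t^2$ in the round index $t$. A constant uplink SNR suffices when model differentials are sent. Their analysis uses only the mean and variance of the effective noise, so it covers impulsive interference and receiver distortion as well as thermal noise.

One of their two designs obtains the required SNR through receive diversity: the client averages a number of copies that grows as $t^2$. Averaging is a natural way to estimate the model. What the server needs, however, is the gradient at that model, which is a nonlinear function of it. Variance in this gradient is averaged out over the rounds, whereas bias remains as an error floor. A good combiner for learning can therefore differ sharply from a good combiner for estimation.

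This paper determines the best possible combiner. By analogy with wireless communication [3], we call the exponent of $1/\mathsf{SNR}$ in the error floor the *diversity order*. Our contributions are as follows.

- **A new combiner.** With $2m-1$ copies, its bias is controlled by the product of $m$ noise variances. No higher moment is needed, and the bound has no explicit dependence on the dimension.
- **The optimal floor.** We determine it up to constants, jointly in $Q$ and the SNR. For sufficiently smooth losses, the diversity orders for $Q=1,2,3,4,5,\dots$ are $2,2,4,4,6,\dots$. Averaging has order 2 for every $Q$.
- **The optimal constant.** For odd $Q$ and $s=Q+1$, knowledge of the SNR can improve on our combiner by at most 6.02 dB at high SNR.
- **The number of branches.** We find the order of the number of copies needed for a gradient estimate with bounded variance and bias $T^{-1/2}$.

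Section II reviews related work, and Section III gives the model. Section IV states the results. Sections V and VI contain design examples and a numerical illustration, and Section VII concludes. Proofs are in the Appendices.

## II. Related Works

**FL with a noisy downlink.** Amiri et al. [4] analyze analog and digital model broadcast. Upadhyay and Hashemi [5] sharpen the analysis of [1] and extend it to non-convex losses. Their downlink error term is linear in the noise energy, which corresponds to diversity order 1, and they leave lower bounds open. Philippenko and Dieuleveut [6] relate perturbed client models to randomized smoothing. These works do not optimize how several copies are processed.

**Bias reduction.** Estimating a function of a mean with small bias is a classical problem [7], [8]. The closest estimator to ours is the sample-split Taylor expansion studied by Koltchinskii and Li [9]. Applied to $Q$ copies, it expands around one of them, and its bias bound involves the $Q$-th moment of the noise. That moment may be infinite here. Multilevel Monte Carlo [10], recently used for compressed distributed learning [11], removes bias by randomizing the accuracy. For a function of a mean, it uses an unbounded number of samples. We fix the number of copies and assume only two moments.

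**Tools.** Our combiner uses Kergin interpolation [12] in Micchelli's form [13]. Its first correction term is a Hessian-vector product at a random point of a segment, a device also used in [14]. The converse uses the fact that expectations under Bernoulli sampling are polynomials [8], [15], together with sign counting in the style of [16]. The Gaussian argument in Appendix D is of the kind used in deconvolution [17]. To our knowledge, the bias identity (6) and the optimality results are new.

## III. System Model for Learning and Diversity Reception

### A. FL Problem Formulation

A server and $N\ge2$ clients minimize $F=\frac1N\sum_kF_k$ over $\mathbb R^d$. Let $w^*$ be the minimizer and $g_k=\nabla F_k$. We write $D^jg(x)[v_1,\dots,v_j]$ for the $j$-th derivative of $g$. The supremum of its norm over all $x$ and all unit vectors $v_i$ is $\|D^jg\|$.

### B. FL over Noisy Channels with $Q$ Branches

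We use the model differential pipeline of [1]. Round $t=0,1,\dots$ has four steps.

**(1) Downlink.** The server picks a uniformly random set $\mathcal S_t$ of $K$ clients. Each receives
$$Y_q=w_t+e_q,\qquad q=1,\dots,Q.$$
Given the past and $\mathcal S_t$, the noise vectors at a client are independent and satisfy
$$\mathbb Ee_q=0,\qquad \mathbb E\|e_q\|^2\le\zeta^2. \tag{1}$$
Their laws are unknown and may vary over branches, clients and rounds. Under the normalization of [1], $\mathsf{SNR}=d/\zeta^2$.

**(2) Local computation.** Client $k$ forms an upload $x_t^k$. In FedAvg, this is the displacement produced by $E$ steps of stochastic gradient descent (SGD) with learning rate $\eta_t$.

**(3) Uplink.** The server receives $x_t^k+n_t^k$. Given the past and the uploads, $n_t^k$ has zero mean and energy at most $\|x_t^k\|^2/\nu$, for a constant $\nu>0$.

**(4) Aggregation.** The server sets $w_{t+1}=w_t+\frac1K\sum_{k\in\mathcal S_t}(x_t^k+n_t^k)$.

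Throughout, $\eta_t=2/(\mu E(t+\gamma))$, where $\mu$ is the strong convexity constant.

### C. Combining Rules and Error Floor

A *rule* assigns to client $k$ a measurable map $\Psi_k:(\mathbb R^d)^Q\to\mathbb R^d$. Given the past and $Y=y$, the upload must satisfy
$$\|\mathbb Ex_t^k+\eta_t\Psi_k(y)\|\le C\eta_t^2(1+\|y_1\|),\qquad \mathbb E\|x_t^k\|^2\le C\eta_t^2(1+\|y_1\|^2). \tag{2}$$
Here $C$ may depend on the rule, the client's data and an upper bound on $\max_q\|y_q-y_1\|$.

The map $\Psi_k$ may depend arbitrarily on the client's own loss and on $\zeta$, and it need not estimate a gradient. It may not depend on $t$, on the other losses or on the noise law. For example, local SGD started from the mean or the coordinatewise median of the copies is a rule. A rule is *SNR-blind* if it does not depend on $\zeta$.

The *error floor* is
$$\mathcal E(\Psi,\zeta)=\sup\ \limsup_{\gamma\to\infty}\ \limsup_{T\to\infty}\ \mathbb E\|w_T-w^*\|^2. \tag{3}$$
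The supremum is over model dimensions up to $d$, losses satisfying Assumption 1 below, noise satisfying (1), and initial models. Let $\mathcal E^*(Q,\zeta)$ be the infimum of (3) over rules.

## IV. Convergence Analysis of FL with Receive Diversity

### A. Convergence with the Interpolation Combiner

**Assumption 1.**

1. Each $F_k$ is $\mu$-strongly convex.
2. Each $g_k$ is $C^s$, with $\|D^jg_k\|\le L_j$ for $1\le j\le s$. Here $L_1>\mu$ and all $L_j>0$.
3. Mini-batch gradients are unbiased and have variance at most $\delta^2$.

The smoothness assumed in [1] is the case $s=1$.

Suppose that $Q\ge2m-1$, and write $g=g_k$. The first $m$ copies serve as nodes. The others supply the directions $v_j=Y_{m+j}-Y_j$ for $j<m$. Let $Z_j$ be a convex combination of $Y_1,\dots,Y_{j+1}$, with independent uniformly distributed weights on the simplex. The *interpolation combiner* is
$$\hat g=g(Y_1)+\sum_{j=1}^{m-1}\frac1{j!}D^jg(Z_j)[v_1,\dots,v_j]. \tag{4}$$
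The client runs ordinary local SGD from $Y_1$, obtains the displacement $u_t^k$, and uploads
$$x_t^k=u_t^k-E\eta_t\big(\hat g-g(Y_1)\big). \tag{5}$$

**Theorem 1.** *Let Assumption 1 hold with $s\ge2m$. Given $w_t=w$,*
$$\mathbb E\hat g-g(w)=\frac{(-1)^{m+1}}{(2m)!}\,\mathbb E\,D^{2m}g(Z)[e_1,e_1,\dots,e_m,e_m], \tag{6}$$
*where $Z$ is a uniformly weighted random convex combination of $Y_1,\dots,Y_m$ and $m+1$ copies of $w$. For all sufficiently large $\gamma$,*
$$\mathbb E\|w_T-w^*\|^2\le\mathcal E_m(\zeta)+\frac{C}{T+\gamma},\qquad \mathcal E_m(\zeta):=\Big(\frac{L_{2m}\,\zeta^{2m}}{(2m)!\,\mu}\Big)^2. \tag{7}$$
*The constant $C$ depends only on $m,\mu,(L_j),\delta,\zeta,E,\nu,\gamma$, $\max_k\|g_k(w^*)\|$ and $\|w_0-w^*\|$.*

**Remark 1.** The error of interpolation at $m$ nodes contains each node's noise once. Since that noise has zero mean, taking expectations produces a second factor of it. Thus (6) has degree $2m$ in the noise, although no noise vector appears more than twice. A Taylor remainder places the whole degree on one noise vector.

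**Remark 2.** For $Q=3$, the correction in (5) is one Hessian-vector product,
$$\nabla^2F_k\big(\lambda Y_1+(1-\lambda)Y_2\big)(Y_3-Y_1),\qquad\lambda\sim\mathrm{Unif}[0,1].$$
The derivatives in (4) may be replaced by unbiased mini-batch versions whose operator norms have bounded second moments. This changes only $C$ and the threshold on $\gamma$.

### B. The Optimal Error Floor

In the next theorem, $\asymp$ hides positive factors that depend only on $d,s,\mu,L_1,\dots,L_s$.

**Theorem 2.** *Let $Q\ge1$ and $0<\zeta\le1/2$.*

1. *The optimal floor satisfies*
$$\mathcal E^*(Q,\zeta)\asymp\big(\zeta^2/Q^2\big)^{\min\{s,\,2\lceil Q/2\rceil\}}.$$
2. *If $s\ge2$, the optimal floor among rules that depend only on $\frac1Q\sum_qY_q$ is $\asymp(\zeta^2/Q)^2$.*
3. *If $s\ge Q+1$ and the noise also satisfies $\mathbb E\|e_q\|^3\le\zeta^3$, the optimal floor is $\asymp\zeta^{2(Q+1)}$. The same holds if $\|e_q\|\le\zeta$ almost surely.*

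**Remark 3.** Under (1) alone, an even-numbered branch adds no diversity order. Part 3 shows that heavy tails cause this. A third-moment bound makes every branch useful, and further moment bounds do not improve the order.

**Remark 4.** Once the diversity order reaches $s$, the array gain is $Q^2$, compared with $Q$ for averaging. Our bound on the $1/T$ term for that scheme grows exponentially in $Q$. Section IV-C treats the case where the variance must stay bounded.

The constant in (7) is also sharp.

**Theorem 3.** *Let $Q=2m-1$ and $s=2m$. Every SNR-blind rule satisfies*
$$\limsup_{\zeta\to0}\frac{\mathcal E(\Psi,\zeta)}{\mathcal E_m(\zeta)}\ge\Big(1-\frac1N\Big)^2.$$
*Over all rules, $\liminf_{\zeta\to0}\mathcal E^*(Q,\zeta)/\mathcal E_m(\zeta/2)\ge1$.*

The combiner (4) is SNR-blind. Halving $\zeta$ corresponds to 6.02 dB, and this gap does not grow with $Q$.

**Remark 5.** The hard instances in Theorems 2 and 3 are scalar. Their noise is bounded, independent of the signal, and identically distributed over branches and rounds. The corresponding lower bounds on the bias of gradient estimators hold in every dimension (Lemma 6).

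### C. Number of Branches for the $\mathcal O(1/T)$ Rate

Wei and Shen ask that channel noise not dominate SGD noise. We make this requirement precise as follows. Fix $V>0$, and let $Q^*(T)$ be the least $Q$ for which each loss in the class has an estimator $\hat g$ with
$$\|\mathbb E\hat g-g(w)\|^2\le1/T,\qquad\mathbb E\|\hat g-g(w)\|^2\le V \tag{8}$$
for all $w$ and all noise satisfying (1). By Lemma 3, using such an estimator in (5), with target $1/(t+\gamma)$ in round $t$, gives the $\mathcal O(1/T)$ rate without knowledge of the horizon.

The *analytic class* is defined by $L_j=j!\,Lr^{1-j}$ for all $j\ge1$, where $L>\mu$ and $r>0$.

**Theorem 4.** *Fix $\zeta>0$ and let $T\to\infty$.*

1. *Under Assumption 1, $Q^*(T)=\Theta(\zeta^2T^{1/s}/\log T)$.*
2. *For the analytic class, let $V\ge L^2r^2$ and $\rho=r^2/\zeta^2$. Then, with absolute implied constants,*
$$Q^*(T)=\Theta\Big(\frac{\log T}{\log(1+\rho)}\Big).$$
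*For $\rho\ge16$, more precisely,*
$$\frac{\log T}{\log(139\rho)}-\mathcal O(1)\le Q^*(T)\le\frac{\log T}{\log\rho}+\mathcal O(1).$$
3. *Estimators that depend only on the average of the copies need $Q=\Omega(\zeta^2\sqrt T)$, even for the analytic class.*

Even for $s=1$, this replaces the order $T^2$ branches of [1] by order $T/\log T$.

## V. Communication Design Examples

### A. Design Example I: Power Control with a Fixed Number of Branches

Let $Q=2m-1$ and $s\ge Q+1$. By (6), the squared bias is $\mathcal O(1/t)$ when
$$\mathsf{SNR}_t\propto t^{1/(Q+1)}.$$
Lemma 3 then gives the $\mathcal O(1/T)$ rate. With three branches, the downlink power grows as $t^{1/4}$ and the total downlink energy is $\mathcal O(T^{5/4})$. The schedule of [1] uses energy of order $T^3$.

Only the $m$ node branches appear in (6). If the branches are separate transmissions, the other $m-1$ can stay at constant power.

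### B. Design Example II: Logistic Regression at Constant Power

Consider $\ell_2$-regularized logistic regression with feature vectors $\|a\|\le1$. As in [1], let the noise entries be independent with variance $1/\mathsf{SNR}$.

The sigmoid has modulus at most 1 on the strip $|\mathrm{Im}\,z|\le\pi/2$. By Cauchy's estimate, its $j$-th derivative is at most $j!(2/\pi)^j$ on the real line. For each sample, the noise factors in (6) are $(a^\top e_j)^2$, whose means are at most $1/\mathsf{SNR}$. For odd $Q$, the floor is therefore at most
$$\frac1{\mu^2}\Big(\frac4{\pi^2\,\mathsf{SNR}}\Big)^{Q+1}$$
in every dimension. At an SNR of 10 dB, each additional pair of branches lowers this bound by about 28 dB.

## VI. Numerical Illustration

The values below come from closed-form expressions; no training experiments are reported. Take $g(w)=2w+\cos w-1$ and equiprobable noise $\pm\zeta$ with $\zeta^2=0.1$. At $w=0$, the bias of averaging has magnitude $1-\cos^Q(\zeta/Q)$. For odd $Q$, the bias of (4) is at most $\zeta^{Q+1}/(Q+1)!$.

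| $Q$ | Averaging (exact) | Interpolation (upper bound) |
|---|---|---|
| 1 | $5.0\times10^{-2}$ | $5.0\times10^{-2}$ |
| 3 | $1.7\times10^{-2}$ | $4.2\times10^{-4}$ |
| 5 | $1.0\times10^{-2}$ | $1.4\times10^{-6}$ |
| 9 | $5.5\times10^{-3}$ | $2.8\times10^{-12}$ |

Averaging needs about 120 branches to match the bias of three interpolated ones. It does have smaller variance, which affects the $1/T$ term.

## VII. Conclusion

When only the mean and a variance bound of the downlink noise are known, $Q$ branches give FL the diversity order $\min\{s,2\lceil Q/2\rceil\}$. Interpolation attains this order, while averaging stops at 2. Our lower bounds cover time-invariant client rules for the floor, and gradient estimators for the branch count. They do not cover coding across branches at the server or clients that keep state between rounds.

## Appendix A: Proof of Theorem 1

### A. Preliminaries

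For a list of $j+1$ points, define
$$\int_{[x_0,\dots,x_j]}G=\frac1{j!}\,\mathbb E\,G\Big(\sum_i\lambda_ix_i\Big),$$
where $\lambda$ is uniform on the simplex. This is the Lebesgue integral in barycentric coordinates, and it is symmetric in the points.

### B. Lemmas and Proofs

**Lemma 1** (see [13]). *For $G\in C^1$ and any list $X$, possibly empty,*
$$\int_{[X,a]}G-\int_{[X,b]}G=\int_{[X,a,b]}DG[a-b].$$

*Proof.* Fix the weights of the points in $X$. Let $z$ be their weighted sum and $u$ the remaining weight. Then
$$G(z+ua)-G(z+ub)=\int_0^uDG\big(z+\tau a+(u-\tau)b\big)[a-b]\,d\tau.$$
Integrate over the weights of $X$. ∎

**Lemma 2.** *Identity (6) holds. Moreover,*
$$\|\mathbb E\hat g-g(w)\|\le\frac{\|D^{2m}g\|\,\zeta^{2m}}{(2m)!},\qquad \|\hat g-g(w)\|_{L^2}\le\|Dg\|\,\zeta+\sum_{j=1}^{m-1}\frac{\|D^jg\|(\sqrt2\zeta)^j}{j!}. \tag{9}$$

*Proof.* Write $\mathbf Y=(Y_1,\dots,Y_m)$. Applying Lemma 1 $m$ times gives Newton's formula
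$$g(w)=\sum_{j=0}^{m-1}\int_{[Y_1,\dots,Y_{j+1}]}D^jg[-e_1,\dots,-e_j]+\int_{[w,\mathbf Y]}D^mg[-e_1,\dots,-e_m].$$
Given $\mathbf Y$, the $v_j$ are independent with means $-e_j$. By multilinearity, the sum above equals $\mathbb E[\hat g\mid\mathbf Y]$. The bias is therefore $(-1)^{m+1}A$, where
$$A=\mathbb E\int_{[w,\mathbf Y]}D^mg[e_1,\dots,e_m].$$

Replace the node $Y_1$ by $w$ in this integral. The result depends on $e_1$ only through one linear argument, so it has mean zero. Subtracting it and applying Lemma 1 gives
$$A=\mathbb E\int_{[w,w,\mathbf Y]}D^{m+1}g[e_1,e_1,e_2,\dots,e_m]. \tag{10}$$
Call this step *centering* $e_1$. Centering $e_2,\dots,e_m$ in turn proves (6). Every expectation exists, because the derivatives are bounded and each independent noise vector occurs as an argument at most twice.

The first bound in (9) follows from (6) and independence. The second follows because the $v_j$ are independent and $\mathbb E\|v_j\|^2\le2\zeta^2$. ∎

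**Lemma 3.** *Suppose that the clients upload (5), with any estimators $\hat g$ that satisfy, given the past and $\mathcal S_t$,*
$$\|\mathbb E\hat g-g_k(w_t)\|^2\le b_t^2:=b^2+\frac B{t+\gamma},\qquad\mathbb E\|\hat g-g_k(w_t)\|^2\le V.$$
*Then $\mathbb E\|w_T-w^*\|^2\le b^2/\mu^2+C/(T+\gamma)$ for all sufficiently large $\gamma$.*

*Proof.* Put $\alpha_t=E\eta_t$ and $R_t=1+\|w_t-w^*\|$, and condition on the past. We have $\|g_k(Y_1)\|_{L^2}\le CR_t$. By induction on the local steps, each local iterate is within $C\alpha_tR_t$ of $Y_1$ in $L^2$. Hence $x_t^k$ is the sum of three terms: $-\alpha_t\hat g$, zero-mean mini-batch noise of $L^2$ norm at most $\alpha_t\delta$, and a remainder of $L^2$ norm at most $C\alpha_t^2R_t$.

The increment $\xi_t=w_{t+1}-w_t$ therefore satisfies
$$\|\mathbb E\xi_t+\alpha_t\nabla F(w_t)\|\le\alpha_tb_t+C\alpha_t^2R_t,\qquad\mathbb E\|\xi_t\|^2\le C\alpha_t^2R_t^2.$$
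Let $\Delta_t=\mathbb E\|w_t-w^*\|^2$. Strong convexity and $2b_tx\le\mu x^2+b_t^2/\mu$ give
$$\Delta_{t+1}\le(1-\mu\alpha_t)\Delta_t+\alpha_tb_t^2/\mu+C\alpha_t^2(1+\Delta_t).$$
Choose $\gamma\ge2$ so that $C\alpha_0\le\mu/2$. Then $\Delta_t\le\max\{\Delta_0,1+2b_0^2/\mu^2\}$ for all $t$. It follows that $z_t=\Delta_t-b^2/\mu^2$ satisfies
$$z_{t+1}\le\Big(1-\frac2{t+\gamma}\Big)z_t+\frac{C'}{(t+\gamma)^2}.$$
Induction gives $z_t\le\max\{C',\gamma\Delta_0\}/(t+\gamma)$. ∎

### C. Proof of Theorem

Combine Lemmas 2 and 3. The decomposition of the upload in Lemma 3, taken conditionally on $Y$, also shows that (5) satisfies (2). ∎

## Appendix B: Proof of Theorem 2

### A. Preliminaries

Call $\phi:\mathbb R\to\mathbb R$ *admissible* if both functions
$$g^\pm(w)=\bar\mu w\pm\phi(w),\qquad\bar\mu=\mu+\|\phi'\|_\infty,$$
are gradients of losses in the class. It suffices that $2\|\phi'\|_\infty\le L_1-\mu$ and $\|\phi^{(j)}\|_\infty\le L_j$ for $2\le j\le s$.

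A *test* consists of an admissible $\phi$, finitely many finitely supported laws $P_i$ with means $p_i$, and real numbers $a_i$, such that
$$\sum_ia_iP_i^{\otimes Q}=0,\qquad a_i\phi(p_i)>0\ \text{ for all }i. \tag{11}$$
For rules and estimators that see only the average, the first identity is required only for the laws of the average.

Suppose that an admissible $\phi$ alternates strictly in sign at points $p_0<\dots<p_{Q+1}$ of $[0,R]$. Then the laws on $\{0,R\}$ with these means form a test, which we call a *two-point test*. To see this, note that every atom of $P_i^{\otimes Q}$ has a probability that is a polynomial of degree at most $Q$ in $p_i$. The divided-difference weights $1/\prod_{l\ne i}(p_i-p_l)$ annihilate such polynomials and alternate in sign. Take these weights, or their negatives, as the $a_i$. The variance of $P_i$ is $p_i(R-p_i)$.

### B. Lemmas and Proofs

**Lemma 4.** *Let $2m\ge s$, $\Omega>0$ and $\zeta\le\min\{1,m/(2\Omega)\}$. There is an estimator using $2m-1$ copies with bias at most $C\Omega^{-s}$ and $L^2$ error at most $C(\zeta+\Omega^{-s}e^m)$. Here $C$ depends only on $d,s,L_1,\dots,L_s$.*

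*Proof.* Fix a real Schwartz function $\Lambda$ whose Fourier transform equals 1 near the origin and vanishes outside the unit ball. Let $g_\Omega$ be the convolution of $g$ with $\Omega^d\Lambda(\Omega\,\cdot)$. This convolution reproduces polynomials, so Taylor's theorem gives $\|g_\Omega-g\|_\infty\le C\Omega^{-s}$. Also, $\|D^jg_\Omega\|\le C$ for $1\le j\le s$.

Bernstein's inequality [18] states that if a bounded function has spectrum in the ball of radius $\Omega$, then its derivative in any unit direction is at most $\Omega$ times its supremum norm. Thus $\|D^jg_\Omega\|\le C\Omega^{j-s}$ for all $j\ge s$, with one constant $C$.

Apply (4) to $g_\Omega$. Both claims follow from (9), since
$$\frac{(\zeta\Omega)^{2m}}{(2m)!}\le(e/4)^{2m}\le1,\qquad\sum_j\frac{(\sqrt2\zeta\Omega)^j}{j!}\le e^m.\qquad∎$$

**Lemma 5.** *Consider a scalar instance whose noise has a fixed law of bounded support. Let*
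$$h(w)=\frac1N\sum_k\mathbb E\Psi_k(w+e_1,\dots,w+e_Q).$$
*Suppose that $(w-w^*)h(w)\le0$ on an open interval at distance at least $\epsilon>0$ from $w^*$. Then some initial model gives $\mathbb E(w_T-w^*)^2\ge\epsilon^2(1-C/\gamma)$ for all $T$, with $C$ independent of $\gamma\geq1$.*

*Proof.* By symmetry, assume that $h\le0$ on $[a,a']$, where $a'>a\ge w^*+\epsilon$. Start at $w_0=a'$. Let $H$ be smooth and nonincreasing, equal to 1 on $(-\infty,a]$ and to 0 on $[a',\infty)$. Then $hH'\ge0$ everywhere. Moreover,
$$|H(w+x)-H(w)-H'(w)x|\le\frac{Cx^2}{1+w^2}.$$
For bounded $w$ this is Taylor's theorem. For large $|w|$, the left side is at most 1 and vanishes unless $|x|\ge|w|/2$.

By (2), the increment of $w_t$ has conditional mean $-\eta_th(w_t)+\mathcal O(\eta_t^2(1+|w_t|))$ and second moment $\mathcal O(\eta_t^2(1+w_t^2))$. Hence $\mathbb EH(w_{t+1})\le\mathbb EH(w_t)+C\eta_t^2$. Summing gives $\mathbb P(w_T\le a)\le C/\gamma$. ∎

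**Lemma 6.** *Fix a test.*

1. *For every rule and every small $\kappa>0$, there are an index $i$ and a scalar instance with noise variance $\mathrm{Var}(P_i)+\kappa^2/3$ whose floor is at least*
$$\Big(\frac{(1-1/N)\,|\phi(p_i)|}{\mu+2\|\phi'\|_\infty}-\kappa\Big)^2.$$
2. *If every $\mathrm{Var}(P_i)\le\zeta^2$, every gradient estimator has worst-case bias at least $\min_i|\phi(p_i)|$, in every dimension.*

*Proof.* 1) Define instances $(i,+)$ and $(i,-)$ with exact gradients as follows.

- Clients $1,\dots,N-1$ have gradient $g^\pm$.
- Client $N$ has gradient $\bar\mu(w-Np_i)$.
- The noise is $e_q=X_q-p_i+\kappa U_q$, where $X_q\sim P_i$ and $U_q\sim\mathrm{Unif}[-1,1]$ are all independent.

The global gradient is $\bar\mu(w-p_i)\pm(1-1/N)\phi(w)$. Thus $p_i-w^*$ has the sign of $\pm a_i$, and
$$|p_i-w^*|\ge\frac{(1-1/N)|\phi(p_i)|}{\mu+2\|\phi'\|_\infty}.$$
Let $h_i^\pm$ be the function $h$ of Lemma 5 for this instance. It is continuous, since each $\Psi_k$ is locally bounded and the noise has a bounded, compactly supported density.

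At the model $p_i+z$, the received copies are $X_q+z+\kappa U_q$. Client $N$ cancels in $h_i^+-h_i^-$, and the maps of the other clients do not depend on $i$. Hence $(h_i^+-h_i^-)(p_i+z)$ is the integral against $P_i^{\otimes Q}$ of a function that does not depend on $i$. For an averaging rule, this function depends only on the average of the $X_q$.

Put $f_i^\pm(z)=\pm\,\mathrm{sign}(a_i)\,h_i^\pm(p_i+z)$. By (11),
$$\sum_i|a_i|\big(f_i^+(z)+f_i^-(z)\big)=0\quad\text{for all }z.$$
Either one of these continuous functions is negative somewhere in $(-\kappa,\kappa)$, or all of them vanish there. In both cases, one of them is nonpositive on a subinterval. Lemma 5 applies to the corresponding instance.

2) Use the model $p_i$ and the noise $X_q-p_i$. The estimators for $g^+$ and $g^-$ satisfy
$$\sum_ia_i\,\mathbb E_i(\hat g^+-\hat g^-)=0,\qquad\text{whereas}\qquad\sum_ia_i(g^+-g^-)(p_i)=2\sum_i|a_i||\phi(p_i)|.$$
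One of the biases is therefore at least $\min_i|\phi(p_i)|$. In higher dimension, add quadratic, noise-free coordinates and consider the first coordinate of $\hat g$. ∎

### C. Proof of Theorem

Let $m=\lceil Q/2\rceil$. Below, $c>0$ is a sufficiently small constant depending on the class. By Lemma 6, a test whose variances are all less than $\zeta^2$ gives a floor of at least $c\min_i\phi(p_i)^2$.

**Part 1, upper bound.** If $2m\le s$, use Theorem 1; powers of $Q\le s$ are absorbed in the constant. Otherwise, use Lemma 4 with $\Omega=m/(2\zeta)$, followed by Lemma 3.

**Part 1, lower bound.** Let $\omega=\pi(Q+1)/\zeta$. The admissible function $c\,\omega^{-s}\cos(\omega w)$ alternates at the $Q+2$ points $i\zeta/(Q+1)$ of $[0,\zeta]$. The two-point test gives a floor of at least $c(\zeta/Q)^{2s}$. This settles the case $2m>s$.

For $2m\le s$, we use rare large errors. Let $\mathsf C_m$ be the Chebyshev polynomial of degree $m$, and let $\beta=\sin(\pi\zeta^2/2)\ge\zeta^2$. Set
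$$\phi(w)=M\cos(\pi w)\,\mathsf C_m\Big(\frac{2\sin\pi w}{\beta}-1\Big). \tag{12}$$
On $[0,\zeta^2/2]$, this function alternates at $m+1$ points, with modulus at least $M/2$. Since $\phi(1-w)=-\phi(w)$, these points and their reflections give $2m+2\ge Q+2$ alternation points in $[0,1]$. The laws on $\{0,1\}$ with these means have variance at most $\zeta^2/2$.

We have $|\mathsf C_m(x)|\le(2\max\{1,|x|\})^m$, and the frequencies of $\phi$ are at most $\pi(m+1)$. Bernstein's inequality gives
$$\|\phi^{(j)}\|_\infty\le M(6/\zeta^2)^m\big(\pi(m+1)\big)^j. \tag{13}$$
Thus $M=c\zeta^{2m}$ is admissible, and the floor is at least $c\zeta^{4m}$.

**Part 2.** For the upper bound, apply Theorem 1 with one node to the averaged copy, whose noise energy is at most $\zeta^2/Q$.

For the lower bound, put $\ell=\zeta/(2\sqrt Q)$. Let $P_0$ place mass $1/(2Q)$ at $2Q\ell$ and the rest at 0. Its mean is $\ell$ and its variance is at most $\zeta^2/2$. The average of $Q$ samples lies in $\{0,2\ell,\dots,2Q\ell\}$, so it is always at distance at least $\ell$ from the mean.

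Let the other $P_i$ be the point masses at these values. Take their binomial probabilities as the $a_i$, and take $a_0=-1$. Together with
$$\phi(w)=c\Big(\frac{1+e^{-\ell^2}}2-e^{-(w-\ell)^2}\Big), \tag{14}$$
this is a test for averaging rules. Its values satisfy $|\phi(p_i)|\ge c(1-e^{-\ell^2})/2$, which is of order $\zeta^2/Q$.

**Part 3.** For odd $Q$, the upper bound is Theorem 1. For $Q=2m$, put $v_m=Y_{2m}-Y_m$ and add to (4) the term
$$\frac12\int_{[Y_1,\mathbf Y]}D^mg[v_1,\dots,v_m].$$
This term has a bounded second moment. The bias becomes $(-1)^m(A'-2A)/2$, where $A$ is as in Lemma 2 and $A'=\mathbb E\int_{[Y_1,\mathbf Y]}D^mg[e_1,\dots,e_m]$. By Lemma 1,
$$A'-A=\mathbb E\int_{[w,Y_1,\mathbf Y]}D^{m+1}g[e_1,e_1,e_2,\dots,e_m].$$
Subtracting (10) and applying Lemma 1 again gives
$$A'-2A=\mathbb E\int_{[w,w,Y_1,\mathbf Y]}D^{m+2}g[e_1,e_1,e_1,e_2,\dots,e_m].$$
After centering $e_2,\dots,e_m$, its norm is at most $L_{Q+1}\zeta^{Q+1}/(Q+1)!$. Lemma 3 gives the upper bound.

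For the lower bound, take the monic Chebyshev polynomial of degree $Q+1$ on $[0,\zeta/2]$. It alternates at $Q+2$ points with modulus $2(\zeta/8)^{Q+1}$, and its coefficients are bounded uniformly in $\zeta$. Multiply it by $c$ and by a fixed smooth cutoff equal to 1 on $[0,1]$. The result is admissible. In the resulting two-point test, the noise of Lemma 6 is bounded by $\zeta/2+\kappa\le\zeta$. ∎

## Appendix C: Proof of Theorem 3

Let $f$ be a polynomial of degree $2m$ with leading coefficient $\pm1$. We first extend it from $[0,1]$ to a compactly supported $C^{2m}$ function $\tilde f$ with $|\tilde f^{(2m)}|\le(2m)!$.

Taper $f^{(2m)}$ linearly to zero on $[-1,0]$ and $[1,2]$, and integrate $2m$ times so as to agree with $f$ on $[0,1]$. On each side of $[-1,2]$, the result is a polynomial of degree less than $2m$. Multiply it by $\chi(x/A)$, where $\chi$ is a smooth cutoff equal to 1 on $[-1,1]$. On $|x|\ge A$, the $2m$-th derivative of the product is $\mathcal O(1/A)$, so a large $A$ suffices.

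Now set
$$\phi(w)=\frac{L_{2m}}{(2m)!}R^{2m}\tilde f(w/R).$$
As $R\to0$, its derivatives of order less than $2m$ tend uniformly to zero. Thus $\phi$ is admissible for small $R$, and the denominator in Lemma 6 tends to $\mu$. Fix $\theta\in(0,1)$.

**SNR-blind rules.** Put $v(x)=x(1-x)$ and
$$f(x)=\prod_{j=1}^m\big(v(x)-\theta^{2j-1}/4\big).$$
The equations $v(x)=\theta^{2l}/4$, for $l=0,\dots,m$, have $2m+1=Q+2$ solutions in total. At level $l$, the sign of $f$ is $(-1)^l$, so these points alternate. Each factor has modulus at least $(1-\theta)v(x)$ there.

In the two-point test on $\{0,R\}$ with means $p_i=Rx_i$, we have $\mathrm{Var}(P_i)=R^2v(x_i)>0$. Hence
$$|\phi(p_i)|\ge(1-\theta)^m\frac{L_{2m}}{(2m)!}\mathrm{Var}(P_i)^m.$$
An SNR-blind rule is the same at all of these noise levels. Apply Lemma 6, and let $\zeta^2$ be the noise variance of the instance it provides. Letting $\kappa\to0$, then $R\to0$, and then $\theta\to0$ proves the first claim.

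**General rules.** Take $R=2(1-\theta)\zeta$, so that every law on $\{0,R\}$ has variance less than $\zeta^2$. Let $f$ be the monic Chebyshev polynomial of degree $2m$ on $[0,1]$. It has $Q+2$ alternation points of modulus $2\cdot4^{-2m}$, so
$$|\phi(p_i)|=2(1-\theta)^{2m}\frac{L_{2m}}{(2m)!}(\zeta/2)^{2m}.$$
Since $2(1-1/N)\ge1$, Lemma 6 gives the second claim after the same limits. ∎

## Appendix D: Proof of Theorem 4

**Upper bounds.** Averaging disjoint groups of $n$ copies produces independent copies with noise energy at most $\zeta^2/n$. We use $2m-1$ such groups.

For part 1, take
$$\Omega=C_1T^{1/(2s)},\qquad m=\lceil\tfrac14\log T\rceil,\qquad n=\lceil4\zeta^2\Omega^2/m^2\rceil.$$
For a large constant $C_1$, Lemma 4 gives bias at most $T^{-1/2}$ and an $L^2$ error that tends to zero. The number of copies is $\mathcal O(\zeta^2T^{1/s}/\log T)$.

For part 2, take $n=\lceil16/\rho\rceil$, so that $\zeta/\sqrt n\le r/4$. By (9), the bias is at most $Lr(n\rho)^{-m}$, and the $L^2$ error is at most
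$$Lr\Big(\frac14+\sum_{j\ge1}(\sqrt2/4)^j\Big)\le Lr.$$
Hence $Q^*(T)\le n\log T/\log(n\rho)+\mathcal O(1)$. The coefficient of $\log T$ is $1/\log\rho$ when $\rho\ge16$, and at most $12/\rho$ otherwise.

**Lower bound from Gaussian noise.** As in Lemma 6, it suffices to consider one coordinate. Let $a=4T^{-1/2}$, and suppose that $\phi(w)=a\cos\omega w$ is admissible. Take the gradient $g^+$, noise $\mathcal N(0,\zeta^2)$, and a random model $W\sim\mathcal N(0,\zeta^2/Q)$.

We have $\mathbb E[W\cos\omega W]=0$ and $\mathbb E\cos^2\omega W\ge1/2$. The bias condition in (8) therefore gives
$$\mathbb E[\hat g\cos\omega W]\ge a/2-T^{-1/2}=T^{-1/2}.$$
Given the copies, $W$ is Gaussian with variance $\zeta^2/(2Q)$. The left side is thus at most $e^{-\omega^2\zeta^2/(4Q)}\,\mathbb E|\hat g|$. By (8), $\mathbb E|\hat g|\le\sqrt V+L_1\zeta+a$. It follows that
$$Q\ge\frac{\omega^2\zeta^2}{2\log T+\mathcal O(1)}. \tag{15}$$

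Under Assumption 1 we may take $\omega=(c/a)^{1/s}$, which proves part 1. For the analytic class, use $\omega^j\le j!\,r^{-j}e^{r\omega}$. This shows that $\phi$ is admissible when $ae^{r\omega}=r(L-\mu)/2$. Then (15) gives
$$Q^*(T)\ge(1-o(1))\frac{\log T}{8\rho},$$
which is the required bound for $\rho<16$.

**Lower bound at high SNR.** Let $\rho\ge16$ and $m=\lceil Q/2\rceil$. Use (12) with $w/r$ and $\zeta/r$ in place of $w$ and $\zeta$, and take the two-point test on $\{0,r\}$. By (13),
$$\|\phi^{(j)}\|_\infty\le M(6\rho)^me^{\pi(m+1)}j!\,r^{-j}.$$
Thus $M=c(6e^\pi\rho)^{-m}$ is admissible for the analytic class, with $c$ independent of $m$. Lemma 6 and (8) force $M/2\le T^{-1/2}$. Since $6e^\pi<139$ and $Q\ge2m-1$, we obtain $Q\ge\log T/\log(139\rho)-\mathcal O(1)$. This completes part 2.

**Averaging.** By Cauchy's estimate, (14) is admissible for the analytic class when $c$ is small, uniformly in $\ell$. Lemma 6 gives a bias of at least $c(1-e^{-\zeta^2/(4Q)})/2$. Condition (8) then requires $Q=\Omega(\zeta^2\sqrt T)$, which is part 3. ∎
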